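\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\full}{\mathrm{full}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clip}{clip}

\title{An a priori error bound with the sharp rank exponent $5/2$\\ for momentum-based low-rank training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank heavy ball methods compress both the weights and the momentum of a neural network. When the gradient is tangent to the low-rank manifold up to $\varepsilon$, the error bound of Schotth\"ofer, Klein and Kusch for such a method is robust to small singular values. However, it contains the truncation errors divided by the learning rate $\lambda$, and it does not say which rank makes these terms small. We remove both terms. For a heavy ball method with singular value shrinkage, rank budget $r$ and initial rank $r_0$, we bound the distance to full-rank training by a multiple of $\varepsilon+\lambda+|\log\lambda|^{2}(r_0/r)^{\alpha}$ for every $\alpha<5/2$. The constants are independent of the layer size, the ranks and small singular values, and the full-rank trajectory is not assumed to be close to low rank. The exponent is sharp: no method that returns a matrix of rank $r$ attains any $\alpha>5/2$, even when $\varepsilon=0$.
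\end{abstract}

\section{Introduction}

The memory needed to train a large network can be reduced by storing weights or adapters in factorized form \cite{lora}. Dynamical low-rank training \cite{dlrt} does so by projecting the gradient flow onto a manifold of low-rank matrices \cite{KL}. Its analysis builds on error bounds that do not degrade with small singular values \cite{KLW,CKL}. These bounds assume that the component of the gradient normal to the manifold is at most $\varepsilon$.

Schotth\"ofer, Klein and Kusch \cite{SKK} carried this approach over to optimizers with momentum. For their low-rank heavy ball method with learning rate $\lambda$, Theorem~3 of \cite{SKK} bounds the error by
\begin{equation}\label{eq:old}
c_1\varepsilon+c_2\lambda+c_3\vartheta/\lambda+c_4\widehat\vartheta/\lambda ,
\end{equation}
where $\vartheta$ and $\widehat\vartheta$ bound what one truncation removes from the weights and from the momentum. The last two terms can be made small by raising the rank. But the rank may double in every step, and \eqref{eq:old} gives no guarantee at a prescribed rank budget.

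Related results do not supply such a guarantee. Robust integrators of high order \cite{HKS,ZH} treat first-order equations whose entire right-hand side is nearly tangent, which a tangent gradient does not ensure for the heavy ball system. The bound for the stabilized training method of \cite{Xu} concerns the gradient flow and retains the term $\vartheta/\lambda$. The analysis of second-order matrix equations by Hochbruck, Neher and Schrammer \cite{HNS} and that of randomized Runge--Kutta methods \cite{LCK} assume that the exact dynamics stay close to low rank. Thresholding methods \cite{BDS,DSZ} bound the numerical ranks by the best approximation ranks of the exact solution, in \cite{DSZ} up to a factor $1/\lambda$. They do not determine how large those ranks are.

We determine the rank that momentum requires. If the initial data have rank at most $r_0$, a heavy ball method that keeps weights and momentum at rank at most $r$ stays within
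\begin{equation}\label{eq:new}
c_1\varepsilon+c_2\lambda+c_3|\log\lambda|^{\alpha-1/2}\Big(\frac{r_0}{r}\Big)^{\alpha},\qquad \frac12\le\alpha<\frac52,
\end{equation}
of full-rank training (Theorem~\ref{th:main}). We assume, as in \cite{SKK}, that the gradient is bounded, Lipschitz continuous and nearly tangent in a neighborhood of the iterates. We assume nothing about truncation errors or about the singular values of the exact solution at positive times. The method also satisfies a bound of the form \eqref{eq:old}. Conversely, \eqref{eq:new} fails for every $\alpha>5/2$ and every method of rank $r$ (Theorem~\ref{th:lower}).

The compression that we use is known. It is the shrinkage step of Co-Occurring Directions \cite{MMG,Luo}, a variant of Frequent Directions \cite{GLPW}, which has also been applied to preconditioners \cite{Sketchy}. Charging the shrinkage to the mass outside a fixed subspace is the idea behind the tail bounds in \cite{GLPW}. Our contribution is to show that tangency alone produces such subspaces for the heavy ball method, at the optimal rate, and to carry the charging argument over to nonsymmetric gradients that depend on the compressed iterates.

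Section~\ref{sec:setting} fixes the setting and explains why momentum needs spare rank. Section~\ref{sec:method} presents the method and its guarantees. The theorems are stated and proved in Appendix~\ref{app:analysis}.

\section{Momentum and the rank of the weights}\label{sec:setting}

We consider one weight matrix $W\in\R^{m\times n}$ and a loss $\cL$. Let $\cM_r$ be the manifold of matrices of rank $r$. For a matrix with reduced singular value decomposition $Z=USV^\top$, the tangent projector at the rank of $Z$ is
\[
P(Z)G=G-(I-UU^\top)G(I-VV^\top).
\]
Full-rank training with damping $\gamma\ge0$ follows the flow
\begin{equation}\label{eq:flow}
\dot W=\cV,\qquad \dot\cV+\gamma\cV=-\nabla\cL(W),\qquad W(0)=W_0,\quad \cV(0)=\cV_0,
\end{equation}
on $[0,T]$. Throughout, $0<\lambda\le 1/e$ and $\beta:=1-\lambda\gamma\ge0$, and we put $t_k=k\lambda$ and $K=\lfloor T/\lambda\rfloor$. The full-rank heavy ball method starts from the same data and reads
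\begin{equation}\label{eq:full}
\cV^\full_{k+1}=\beta\cV^\full_k-\lambda\nabla\cL_k(W^\full_k),\qquad W^\full_{k+1}=W^\full_k+\lambda\cV^\full_{k+1}.
\end{equation}
Here $\cL_k=\cL$ for full-batch training, and otherwise $\cL_k$ is the loss of the $k$-th mini-batch.

Algorithm~1 of \cite{SKK} represents weights and momentum in common bases. It augments these bases by gradient directions, takes a heavy ball step on the coefficients, truncates the weights, and projects the momentum onto the new bases. We read its decay factor as $1-\lambda\gamma$, as consistency with the flow requires. Two observations about this method motivate our approach.

First, a tangent gradient does not preserve the rank once momentum is present. The momentum sums gradients from different tangent spaces, and Theorem~\ref{th:lower} gives losses with $\varepsilon=0$ for which \eqref{eq:flow} leaves $\cM_{r_0}$. This also decides which reference solution to use. The bound \eqref{eq:old} is stated in \cite{SKK} for a projected flow with $\dot W=P(W)\cV$, and it is interpreted there as closeness to full-rank training. If $\varepsilon=0$ and nothing is truncated, the augmented bases capture the whole gradient and the method coincides with \eqref{eq:full}. It then converges to \eqref{eq:flow}, whereas the projected flow remains in $\cM_{r_0}$. We therefore measure all errors against full-rank training.

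Second, common bases can lose the momentum at any fixed rank. Let $A=e_1e_2^\top+e_2e_1^\top$ and $\cL(W)=-\frac12\langle AW,W\rangle$, multiplied by a smooth cutoff in $\|W\|^2$ that equals one for $\|W\|\le3$. Then $\varepsilon=0$. Take
\[
W_0=e_1e_1^\top+r^{-3}\sum_{i=3}^{r+1}e_ie_i^\top\in\cM_r,\qquad \cV_0=0,\qquad T=\tfrac12 .
\]
Only the first columns $w_k$ of the weights and $v_k$ of the momentum change, and $2/3\le|w_k|\le4/3$. Truncation to rank $r$ leaves the weights intact and makes $v_k$ parallel to $w_k$. Since $w_{k+1}=w_k+\lambda\beta v_k+\lambda^2Aw_k$, the direction of $w_k$ turns by $O(\lambda^2)$ per step, so its second entry stays $O(\lambda)$. In \eqref{eq:flow}, this entry reaches a positive value independent of $r$. For small $\lambda$, the error is thus of order one for every $r$.

\section{A low-rank heavy ball method with shrinkage}\label{sec:method}

We give the momentum its own bases, as is done for the velocity in \cite{HNS}, and we replace truncation by shrinkage. For a singular value decomposition $Z=\sum_i\sigma_iu_iv_i^\top$ with $\sigma_1\ge\sigma_2\ge\dots$, set
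\[
\cS_r(Z)=\sum_{i\le r}(\sigma_i-\sigma_{r+1})u_iv_i^\top .
\]
If $\rank Z\le3r$, this changes $Z$ by at most $\sqrt{3r}\,\sigma_{r+1}$ in the Frobenius norm, and it lowers the nuclear norm by at least $r\sigma_{r+1}$. The compression errors of all steps can therefore be charged to a single nuclear norm budget. Algorithm~\ref{alg} lists one step.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Factorized $W_k$ and $\cV_k$ of rank at most $r$; learning rate $\lambda$; $\beta=1-\lambda\gamma$.}
$G_k\gets P(W_k)\nabla\cL_k(W_k)$ \tcc*{rank at most $2r$}
$\cV_{k+1}\gets\cS_r(\beta\cV_k-\lambda G_k)$ \tcc*{momentum update}
$W_{k+1}\gets\cS_r(W_k+\lambda\cV_{k+1})$ \tcc*{weight update}
\caption{One step of the low-rank heavy ball method with shrinkage.}\label{alg}
\end{algorithm}

Let $1\le r\le\min(m,n)/2$, and let $W_0,\cV_0$ have rank at most $r$. We write $\|\cdot\|$ for the Frobenius norm and assume the following for $0\le k<K$.
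\begin{itemize}
\item[(A1)] The gradient $\nabla\cL_k$ is $L$-Lipschitz and bounded by $B$, and $\|W_0\|,\|\cV_0\|\le B$.
\item[(A2)] $\|(I-P(Z))\nabla\cL_k(Z)\|\le\varepsilon$ for all $Z\in\cM_r$ with $\|Z-W_k\|<\rho$.
\end{itemize}
These are the assumptions on the loss in \cite[Theorem~3]{SKK}, with a radius $\rho>0$ assigned to the neighborhood. Our constants depend on $\rho$ through $\Lambda:=L+B/\rho$.

Theorem~\ref{th:main} shows that Algorithm~\ref{alg} then satisfies \eqref{eq:new}. In particular, for every $\eta>0$,
\begin{equation}\label{eq:rank}
r\ge r_0\,\lambda^{-2/5-\eta}\qquad\text{implies}\qquad \|W(t_k)-W_k\|\le c\,(\varepsilon+\lambda),
\end{equation}
as one sees by choosing $\alpha$ with $\alpha(2/5+\eta)>1$. Basis doubling alone gives the rank bound $r_02^{T/\lambda}$. By Theorem~\ref{th:lower}, the exponent $2/5$ cannot be lowered.

Theorem~\ref{th:main} also covers initial data of full working rank $r$ with decaying singular values. In the example of Section~\ref{sec:setting}, it gives the error $O(\lambda+|\log\lambda|^2r^{-\alpha})$. With mini-batches, it bounds the distance to the full-rank run \eqref{eq:full} for every sequence of batches satisfying (A1) and (A2).

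The value $5/2$ has a simple heuristic explanation. A tangent force that oscillates during a time $h$ tilts a pair of singular vectors by $h^2$. It thereby deposits momentum of size $h^3$ in a new direction. Over unit time this can happen in $1/h$ orthogonal directions, whose combined Frobenius norm is $h^{5/2}$.

\subsection*{Computational and memory cost}

For $W_k=USV^\top$, the matrix $G_k$ is determined by $\nabla\cL_k(W_k)V$ and $\nabla\cL_k(W_k)^\top U$. These are the gradients at zero of $(X,Y)\mapsto\cL_k(W_k+XV^\top+UY^\top)$, so one forward and one backward pass suffice. Each shrinkage needs two thin QR decompositions and a singular value decomposition of size at most $3r$, at cost $O((m+n)r^2)$. No singular value is inverted. The memory is $O((m+n)r)$. The state kept between steps is about twice that of \cite{SKK}, because of the separate momentum bases.

\section{Conclusion}

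A nearly tangent gradient does not keep heavy ball training on a manifold of fixed rank, but it forces approximability at every rate $r^{-\alpha}$ with $\alpha<5/2$. A deterministic method attains these rates up to a logarithm of the learning rate, and no exponent above $5/2$ is possible. The results are worst-case statements on a finite time interval. We have not optimized the constants, which grow with $T$ and as $\alpha\to5/2$, and we report no experiments. The endpoint $\alpha=5/2$, the need for the logarithm, and the extension to Adam remain open.

\appendix

\section{Notation}

We write $|x|$ for the Euclidean norm and $\|Z\|_p=(\sum_i\sigma_i(Z)^p)^{1/p}$ for the Schatten quasi-norm. Thus $\|\cdot\|_1$ is the nuclear norm and $\|\cdot\|_\infty$ is the spectral norm. For orthogonal projectors $\Pi$ on $\R^m$ and $\Theta$ on $\R^n$, we call
\[
\cC Z=(I-\Pi)Z(I-\Theta)
\]
a \emph{corner map} of \emph{order} $\rank\Pi+\rank\Theta$. It increases neither the rank nor any of the above norms.

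Put $\kappa_l=\lambda\sum_{i=0}^{l-1}\beta^i\le\lambda l$ for $l\ge1$ and $\kappa_l=0$ for $l\le0$. For a sequence $x=(x_k)_{0\le k<K}$ and $\omega>0$, let
\[
(\cK x)_k=\lambda\sum_{j<k}\kappa_{k-j}x_j,\qquad |x|_\omega=\lambda\sum_{0\le k<K}e^{-\omega t_k}|x_k| .
\]
The compression errors of Algorithm~\ref{alg} are
\[
D_k=W_k+\lambda\cV_{k+1}-W_{k+1},\qquad \widehat D_k=\beta\cV_k-\lambda G_k-\cV_{k+1},
\]
and we set $\vartheta=\max_k\|D_k\|$ and $\widehat\vartheta=\max_k\|\widehat D_k\|$. Solving these linear recursions gives
\begin{equation}\label{eq:voc}
W_k=X_k-\sum_{j<k}\big(D_j+\kappa_{k-j}\widehat D_j\big),\qquad X_k:=Z^0_k-(\cK G)_k,\qquad Z^0_k:=W_0+\beta\kappa_k\cV_0 .
\end{equation}
So $X_k$ is the weight that the same gradients would produce without compression. We put $\Delta_k=\max_{j\le k}\|W_j-X_j\|$.

\section{Numerical Analysis}\label{app:analysis}

Lemmas~\ref{lem:corner}--\ref{lem:sum} lead to Proposition~\ref{prop}, which finds one corner map that removes almost all nuclear norm from all gradients. Lemma~\ref{lem:shrink} shows that the shrinkage can be charged to what remains. The error bound and its sharpness follow.

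\begin{lemma}[Tangency for arbitrary subspaces]\label{lem:corner}
Assume (A1) and (A2), and let $k<K$. Then $\|G_k-\nabla\cL_k(W_k)\|\le\sqrt2\,\varepsilon$. Moreover, every matrix $Z$ and every corner map satisfy
\[
\|\cC G_k\|\le3\varepsilon+\Lambda\|W_k-Z\|+\Lambda\|Z-\Pi Z\Theta\| .
\]
\end{lemma}

\begin{proof}
Let $Y$ have rank $j\le r$ with $\|Y-W_k\|<\rho$, and put $N=(I-P(Y))\nabla\cL_k(Y)$ and $d=\min(m,n)$. As a map between the orthogonal complements of the co-range and the range of $Y$, the matrix $N$ has $d-j$ singular triplets, counting zero singular values. Let $H$ be the sum of $u_iv_i^\top$ over the $r-j$ smallest ones. For $s>0$, we have $Y+sH\in\cM_r$, and $P(Y+sH)$ does not depend on $s$. Letting $s\to0$ in (A2) gives $\sum_{i\le d-r}\sigma_i(N)^2\le\varepsilon^2$. Since $d-r\ge(d-j)/2$, we obtain
\begin{equation}\label{eq:lower-rank}
\|(I-P(Y))\nabla\cL_k(Y)\|\le\sqrt2\,\varepsilon .
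\end{equation}
The choice $Y=W_k$ proves the first claim.

Now let $Y=\Pi W_k\Theta$. If $\|Y-W_k\|\ge\rho$, then $\|\cC G_k\|\le B\le\Lambda\|W_k-Y\|$. Otherwise \eqref{eq:lower-rank} applies. As $\cC P(Y)=0$, it gives $\|\cC\nabla\cL_k(Y)\|\le\sqrt2\,\varepsilon$, and hence $\|\cC G_k\|\le2\sqrt2\,\varepsilon+L\|W_k-Y\|$. Finally, $Z\mapsto Z-\Pi Z\Theta$ is an orthogonal projection, so $\|W_k-Y\|\le\|W_k-Z\|+\|Z-\Pi Z\Theta\|$.
\end{proof}

The next lemma distributes the gradient over an arbitrary rank-one decomposition of the weights. The terms need not be orthogonal, which lets us use the same vectors at all times. The statement is in the spirit of $K$-divisibility in interpolation theory \cite{BK}.

\begin{lemma}[Splitting of the gradient]\label{lem:split}
Let $\delta\ge0$, and suppose that $\|\cC G\|\le\delta+\Lambda\|Z-\Pi Z\Theta\|$ for all corner maps. Let $Z=\sum_\mu f_\mu u_\mu v_\mu^\top$ be a finite sum with unit vectors $u_\mu,v_\mu$, and let $w_\mu>0$. Then there are vectors $x_\mu,y_\mu$ and a matrix $E$ with $\|E\|\le2\delta$ such that
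\[
G=E+\sum_\mu\big(u_\mu x_\mu^\top+y_\mu v_\mu^\top\big),\qquad \sum_\mu w_\mu(|x_\mu|+|y_\mu|)\le4\Lambda\sum_\mu w_\mu|f_\mu| .
\]
\end{lemma}

\begin{proof}
For terms with $f_\mu=0$, set $x_\mu=0$ and $y_\mu=0$, and discard them. Put
\[
a_\mu=\frac{|f_\mu|}{w_\mu},\qquad \Sigma=\sum_\mu w_\mu|f_\mu|,\qquad H=\sum_\mu a_\mu u_\mu u_\mu^\top,\qquad H'=\sum_\mu a_\mu v_\mu v_\mu^\top .
\]
We work in orthonormal bases in which $H$ and $H'$ are diagonal, with entries $h_i$ and $h'_j$, and we write $H^+$ for the pseudoinverse.

Factor $Z=QR$, where $Q$ has columns $\sqrt{a_\mu}\,u_\mu$ and $R$ has rows $f_\mu v_\mu^\top/\sqrt{a_\mu}$. Then $QQ^\top=H$ and $\|R\|^2=\Sigma$. Hence the rows of $Z$ with $h_i=0$ vanish, and, omitting zero entries from the sum,
\[
\sum_{i,j}Z_{ij}^2/h_i=\|(H^+)^{1/2}QR\|^2\le\Sigma .
\]
The same holds for the columns and $h'_j$.

Let $m_{ij}=\max(h_i,h'_j)$. For $s\ge0$, define $g(s),z(s)\ge0$ by
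\[
g(s)^2=\sum_{m_{ij}\le s}G_{ij}^2,\qquad z(s)^2=\sum_{\min(h_i,h'_j)\le s}Z_{ij}^2 .
\]
Apply the hypothesis to the coordinate projectors onto $\{h_i>s\}$ and $\{h'_j>s\}$. This gives $g(s)\le\delta+\Lambda z(s)$, and in particular $g(0)\le\delta$. Let $E$ consist of the entries of $G$ with $g(m_{ij})\le2\delta$. Since $g$ is nondecreasing, $\|E\|\le2\delta$.

The matrix $F=G-E$ vanishes where $m_{ij}=0$. If it has a nonzero entry with $m_{ij}\le s$, then $g(s)>2\delta$, and so $g(s)\le2\Lambda z(s)$. Therefore
\[
\sum_{i,j}\frac{F_{ij}^2}{m_{ij}}=\int_0^\infty\sum_{m_{ij}\le s}F_{ij}^2\,\frac{ds}{s^2}\le4\Lambda^2\int_0^\infty z(s)^2\frac{ds}{s^2}=4\Lambda^2\sum_{i,j}\frac{Z_{ij}^2}{\min(h_i,h'_j)}\le8\Lambda^2\Sigma .
\]
Split $F=F_1+F_2$, where $F_1$ holds the entries with $h_i\ge h'_j$. Set $x_\mu=a_\mu F_1^\top H^+u_\mu$ and $y_\mu=a_\mu F_2(H')^+v_\mu$. Then $\sum_\mu u_\mu x_\mu^\top=HH^+F_1=F_1$, and likewise $\sum_\mu y_\mu v_\mu^\top=F_2$. Moreover,
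\[
\sum_\mu\frac{|x_\mu|^2+|y_\mu|^2}{a_\mu}=\operatorname{tr}(F_1^\top H^+F_1)+\operatorname{tr}(F_2(H')^+F_2^\top)=\sum_{i,j}\frac{F_{ij}^2}{m_{ij}}\le8\Lambda^2\Sigma .
\]
As $\sum_\mu w_\mu^2a_\mu=\Sigma$, the Cauchy--Schwarz inequality bounds $\sum_\mu w_\mu(|x_\mu|+|y_\mu|)$ by $(2\Sigma)^{1/2}(8\Lambda^2\Sigma)^{1/2}=4\Lambda\Sigma$.
\end{proof}

The threshold $p>1/3$, which corresponds to $\alpha<5/2$, enters in the following lemma. Its proof uses piecewise linear approximation of a kernel, a classical way to estimate singular values \cite{BS}.

\begin{lemma}[Smoothing by momentum]\label{lem:sum}
Let $1/3<p\le1$ and $\lambda\le1/\omega\le T$. For every vector sequence $x$, there are finitely many scalar sequences $g_\mu$ and unit vectors $z_\mu$ such that
\[
(\cK x)_k=\sum_\mu g_\mu(k)z_\mu\quad(0\le k<K),\qquad \sum_\mu|g_\mu|_\omega^p\le\eta_\omega|x|_\omega^p .
\]
Here $\eta_\omega=C_pT^{1-p}\omega^{1-3p}$, and $C_p$ depends only on $p$.
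\end{lemma}

\begin{proof}
Put $\kappa^{(d)}_l=\kappa_{l+d}-2\kappa_l+\kappa_{l-d}$, which vanishes for $l\le-d$. We have $\kappa^{(1)}_0=\lambda$ and $\kappa^{(1)}_l=\lambda(\beta^l-\beta^{l-1})$ for $l\ge1$. Since $\kappa^{(d)}_l=\sum_{|i|<d}(d-|i|)\kappa^{(1)}_{l+i}$, it follows that
\begin{equation}\label{eq:second-diff}
\sum_l|\kappa^{(d)}_l|\le2\lambda d^2 .
\end{equation}
Let $\bar d$ be the power of two with $\lambda\bar d\le1/\omega<2\lambda\bar d$, and let $\psi_{i,d}(j)=\max(0,1-|j-i|/d)$. Telescoping the piecewise linear interpolants of $j\mapsto\kappa_{k-j}$ on the grids $d\mathbb Z$, $d=1,2,4,\dots,\bar d$, gives
\[
\kappa_{k-j}=\sum_{d,i}g_{i,d}(k)\psi_{i,d}(j),\qquad
g_{i,d}(k)=\begin{cases}\kappa_{k-i},& d=\bar d,\ i\in d\mathbb Z,\\[2pt] -\frac12\kappa^{(d)}_{k-i},& d<\bar d,\ i\in d(2\mathbb Z+1).\end{cases}
\]
Hence $\cK x=\sum_{d,i}g_{i,d}z_{i,d}$ with $z_{i,d}=\lambda\sum_{0\le j<K}\psi_{i,d}(j)x_j$.

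We claim that $|g_{i,d}|_\omega\le4(\lambda d)^2e^{-\omega t_i}$. For $d<\bar d$, this follows from \eqref{eq:second-diff}, because $g_{i,d}(k)=0$ for $k\le i-d$ and $\omega\lambda d\le1$. For $d=\bar d$, it follows from
\[
\lambda^2\sum_{l\ge1}le^{-\omega\lambda l}=\frac{\lambda^2}{4\sinh^2(\omega\lambda/2)}\le\omega^{-2}\le4(\lambda\bar d)^2 .
\]
Fix $d$. Since $\sum_i\psi_{i,d}\le1$ and $\omega\lambda d\le1$, we have $\sum_ie^{-\omega t_i}|z_{i,d}|\le e|x|_\omega$. At most $K/d+2\le3T/(\lambda d)$ of the vectors $z_{i,d}$ are nonzero. H\"older's inequality yields
\[
\sum_i\big(|g_{i,d}|_\omega|z_{i,d}|\big)^p\le(3T)^{1-p}(4e)^p(\lambda d)^{3p-1}|x|_\omega^p .
\]
As $3p>1$, the sum of $(\lambda d)^{3p-1}$ over the dyadic $d\le\bar d$ is at most a $p$-dependent multiple of $\omega^{1-3p}$. Normalizing the nonzero vectors $z_{i,d}$ completes the proof.
\end{proof}

\begin{proposition}[One pair of subspaces for all steps]\label{prop}
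Assume (A1) and (A2). Let $1/3<p\le1$ and $M=\|W_0\|_p+\|\cV_0\|_p$. There are $\lambda_0,C>0$, depending only on $p,T,\Lambda$, with the following property. For $\lambda\le\lambda_0$ and every integer $s\ge0$, there is a corner map $\cC$ of order at most $4s$ such that, for all $k\le K$,
\[
a_k:=\|\cC W_0\|_1+\|\cC\cV_0\|_1+\lambda\sum_{j<k}\|\cC G_j\|_1\le CM(s+1)^{1-1/p}+C\sqrt r\Big(\varepsilon+\lambda\sum_{j<k}\Delta_j\Big).
\]
\end{proposition}

\begin{proof}
Choose $\omega\ge1/T$ so large that $4\eta_\omega(4\Lambda)^p\le1$, and set $\lambda_0=1/\omega$. By a \emph{representation} of a sequence $(Z_k)_{0\le k<K}$ we mean a finite sum $Z_k=\sum_\mu f_\mu(k)u_\mu v_\mu^\top$, with nonzero scalar sequences $f_\mu$ and unit vectors that do not depend on $k$. Its \emph{cost} is $\sum_\mu|f_\mu|_\omega^p$. The singular value decompositions of $W_0$ and $\cV_0$ represent the sequence $Z^0$ of \eqref{eq:voc} at cost at most
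\[
c_0:=T^p\|W_0\|_p^p+T^{2p}\|\cV_0\|_p^p\le CM^p .
\]

We construct sequences $Z^1,Z^2,\dots$ with representations of cost at most $2c_0$. Suppose that $Z^i$ has such a representation. By Lemma~\ref{lem:corner}, we may apply Lemma~\ref{lem:split} for each $k$, with $w_\mu=|f_\mu|_\omega^{p-1}$ and $\delta=3\varepsilon+\Lambda\|W_k-Z^i_k\|$. We obtain
\begin{equation}\label{eq:atoms}
G_k=E^i_k+\sum_\mu\big(u_\mu x_\mu(k)^\top+y_\mu(k)v_\mu^\top\big),\qquad \|E^i_k\|\le6\varepsilon+2\Lambda\|W_k-Z^i_k\| .
\end{equation}
Let $b_\mu=|x_\mu|_\omega+|y_\mu|_\omega$. Summing the estimate of Lemma~\ref{lem:split} against $\lambda e^{-\omega t_k}$ gives $\sum_\mu w_\mu b_\mu\le4\Lambda\sum_\mu|f_\mu|_\omega^p$. By H\"older's inequality,
\begin{equation}\label{eq:b}
\sum_\mu b_\mu^p\le\Big(\sum_\mu w_\mu b_\mu\Big)^p\Big(\sum_\mu|f_\mu|_\omega^p\Big)^{1-p}\le2(4\Lambda)^pc_0 .
\end{equation}
Define $Z^{i+1}=Z^0-\cK(G-E^i)$. Applying Lemma~\ref{lem:sum} to every $x_\mu$ and $y_\mu$ represents $Z^{i+1}$ at cost at most $c_0+2\eta_\omega\sum_\mu b_\mu^p\le2c_0$. This closes the induction.

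By \eqref{eq:voc}, we have $Z^{i+1}=X+\cK E^i$. Thus \eqref{eq:atoms} gives
\[
\|E^{i+1}_k\|\le6\varepsilon+2\Lambda\Delta_k+2\Lambda T\lambda\sum_{j<k}\|E^i_j\| .
\]
Since $\Delta_k$ is nondecreasing, induction on $k$ shows that
\begin{equation}\label{eq:E}
\|E^i_k\|\le(1+2\Lambda T\lambda)^k(6\varepsilon+2\Lambda\Delta_k)\le C(\varepsilon+\Delta_k)\qquad\text{for all }i>k .
\end{equation}

Now use \eqref{eq:atoms} with $i=K$, and order the terms so that $b_1\ge b_2\ge\dots$. Let $\Theta$ project onto the span of the $v_\mu$ with $\mu\le s$. Let $\Pi$ project onto the span of the $u_\mu$ with $\mu\le s$ and of the $s$ leading left singular vectors of each of $W_0$ and $\cV_0$. The resulting corner map has order at most $4s$, and it annihilates the first $s$ terms of the sum in \eqref{eq:atoms}.

Every nonincreasing nonnegative sequence satisfies Stechkin's inequality
\[
\sum_{\mu>s}b_\mu\le b_{s+1}^{1-p}\sum_\mu b_\mu^p\le(s+1)^{1-1/p}\Big(\sum_\mu b_\mu^p\Big)^{1/p}.
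\]
We apply it to \eqref{eq:b} and to the singular values of $W_0$ and $\cV_0$. Removing the exponential weight costs a factor $e^{\omega T}$, and we get
\[
\|\cC W_0\|_1+\|\cC\cV_0\|_1+\lambda\sum_{j<K}\|\cC(G_j-E^K_j)\|_1\le CM(s+1)^{1-1/p}.
\]
Finally, $\cC G_j$ has rank at most $2r$. Hence $\|\cC G_j\|_1=\langle\Xi,\cC G_j\rangle$ for some $\Xi$ with $\|\Xi\|_\infty\le1$ and $\|\Xi\|\le\sqrt{2r}$. This gives
\[
\|\cC G_j\|_1\le\|\cC(G_j-E^K_j)\|_1+\sqrt{2r}\,\|E^K_j\|,
\]
and \eqref{eq:E} completes the proof.
\end{proof}

The algorithm does not know this corner map, and shrinkage does not commute with it. The next lemma shows that a logarithmic amount of spare rank compensates for this.

\begin{lemma}[Shrinkage in a corner]\label{lem:shrink}
Let $0<\delta\le1/e$, and let $\cC$ be a corner map of order $q\le r/(2000|\log\delta|)$. Then every $Z$ of rank at most $3r$ satisfies
\[
\|\cC\cS_r(Z)\|_1+\frac r2\,\sigma_{r+1}(Z)\le\|\cC Z\|_1+4\delta\sqrt r\,\|Z\| .
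\]
\end{lemma}

\begin{proof}
Let $\tau=\sigma_{r+1}(Z)$, and let $\clip_\tau$ replace each singular value $\sigma$ of a matrix by $\min(\sigma,\tau)$. Then $\cS_r(Z)=Z-\clip_\tau Z$ and $\|\clip_\tau Z\|_1\le3r\tau$. This proves the claim if $\tau\le\delta\|Z\|/\sqrt r$. The case $q=0$ is also immediate. So assume $\tau>\delta\|Z\|/\sqrt r$ and $q\ge1$.

Put $Z'=\cC Z$. Then $\rank(Z-Z')\le q$ and $\|Z-Z'\|\le\|Z\|$. By Weyl's inequality, $Z'$ has at least $r+1-q$ singular values that are at least $\tau$. Since $\cC\clip_\tau Z'=\clip_\tau Z'$, we have $\cC\cS_r(Z)=Z'-\clip_\tau Z'-\cC F$ with $F=\clip_\tau Z-\clip_\tau Z'$. Thus
\begin{equation}\label{eq:clip}
\|\cC\cS_r(Z)\|_1\le\|Z'\|_1-(r-q)\tau+\|F\|_1 .
\end{equation}

To bound $F$, let $A=\tau^{-1}\left(\begin{smallmatrix}0&Z\\ Z^\top&0\end{smallmatrix}\right)$, and define $A'$ from $Z'$ in the same way. With $\zeta=\delta^{-1}\sqrt{r/q}\ge1$, we have $\rank(A-A')\le2q$ and $\|A-A'\|_1\le2\sqrt q\,\|Z\|/\tau\le2q\zeta$. For $y>0$, the matrix
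\[
(A-\mathrm iy)^{-1}-(A'-\mathrm iy)^{-1}=(A-\mathrm iy)^{-1}(A'-A)(A'-\mathrm iy)^{-1}
\]
has rank at most $2q$ and spectral norm at most $2/y$. Its nuclear norm is therefore at most $\min(4q/y,\,2q\zeta/y^2)$. From $\arctan x=\int_1^\infty\operatorname{Re}(x-\mathrm iy)^{-1}dy$, we conclude that
\[
\|\arctan A-\arctan A'\|_1\le4q(1+\log\zeta).
\]

For eigenpairs $(a_i,e_i)$ of $A$ and $(a'_j,e'_j)$ of $A'$ with orthonormal eigenvectors, and for any real functions $f,g$,
\[
\langle f(A)-f(A'),g(A)-g(A')\rangle=\sum_{i,j}\big(f(a_i)-f(a'_j)\big)\big(g(a_i)-g(a'_j)\big)\langle e_i,e'_j\rangle^2 .
\]
The odd function $\varphi(x)=\max(-1,\min(x,1))$ satisfies $0\le\varphi'\le2\arctan'$ almost everywhere. Together with $\|\varphi(A)-\varphi(A')\|_\infty\le2$, this gives
\[
\frac{2\|F\|^2}{\tau^2}=\|\varphi(A)-\varphi(A')\|^2\le2\langle\varphi(A)-\varphi(A'),\arctan A-\arctan A'\rangle\le16q(1+\log\zeta).
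\]
For $x=q/r$, the assumption on $q$ implies
\[
x(1+\log\zeta)=x(1+|\log\delta|)+\tfrac12x\log(1/x)\le\tfrac1{1000}+\tfrac{\log2000}{4000}<\tfrac1{200}.
\]
As $\rank F\le6r$, we obtain $\|F\|_1\le\sqrt{48/200}\,r\tau\le0.49\,r\tau$. Inserting this and $q\le r/2000$ into \eqref{eq:clip} proves the lemma.
\end{proof}

\begin{theorem}[A priori error bound]\label{th:main}
Let $W_k$ be the iterates of Algorithm~\ref{alg}, with $1\le r\le\min(m,n)/2$ and initial data of rank at most $r$. Assume (A1) and (A2). For $1/2\le\alpha<5/2$, put $p=1/(\alpha+1/2)$ and
\[
\mathcal E=\min\Big\{\frac{\vartheta+\widehat\vartheta}{\lambda},\ \big(\|W_0\|_p+\|\cV_0\|_p\big)\frac{|\log\lambda|^{\alpha-1/2}}{r^\alpha}\Big\}.
\]
\begin{itemize}
\item[(a)] If $\cL_k=\cL$ for all $k$, then the solution of \eqref{eq:flow} satisfies, for all $k\le K$,
\[
\|W(t_k)-W_k\|\le c_1\varepsilon+c_2\lambda+c_3\mathcal E .
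\]
\item[(b)] For general $\cL_k$ and any fixed $\nu\ge1$, the iterates \eqref{eq:full} satisfy, for all $k\le K$,
\[
\|W^\full_k-W_k\|\le c_1\varepsilon+c_2\lambda^\nu+c_3\mathcal E .
\]
\end{itemize}
The constants depend only on $\alpha,\gamma,T,B,L,\rho$ and, in (b), on $\nu$.
\end{theorem}

\begin{proof}
We begin with (b). Shrinkage does not increase the Frobenius norm, and $\|G_k\|\le B$. Hence all iterates of Algorithm~\ref{alg} and of \eqref{eq:full}, and all arguments of $\cS_r$, are bounded by a constant. By enlarging $c_2$, we may therefore assume $\lambda\le\lambda_0$.

Put $\delta=\lambda^{\nu+1}$ and $s=\lfloor r/(8000|\log\delta|)\rfloor$. Take $\cC$, $a_k$ and $M$ from Proposition~\ref{prop}. Let $\tau_j$ and $\widehat\tau_j$ be the thresholds $\sigma_{r+1}$ in the weight and momentum updates of step $j$. Both arguments of $\cS_r$ have rank at most $3r$, so Lemma~\ref{lem:shrink} gives
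\begin{align*}
\|\cC\cV_{j+1}\|_1+\tfrac r2\widehat\tau_j&\le\|\cC\cV_j\|_1+\lambda\|\cC G_j\|_1+C\delta\sqrt r,\\
\|\cC W_{j+1}\|_1+\tfrac r2\tau_j&\le\|\cC W_j\|_1+\lambda\|\cC\cV_{j+1}\|_1+C\delta\sqrt r .
\end{align*}
Summing the first inequality yields
\[
\|\cC\cV_k\|_1+\frac r2\sum_{j<k}\widehat\tau_j\le a_k+C\lambda^\nu\sqrt r .
\]
We insert this into the sum of the second. Since $a_k$ is nondecreasing,
\[
r\sum_{j<k}(\tau_j+\widehat\tau_j)\le C\big(a_k+\lambda^\nu\sqrt r\big).
\]
We have $\|D_j\|\le\sqrt{3r}\,\tau_j$ and $\|\widehat D_j\|\le\sqrt{3r}\,\widehat\tau_j$. Thus \eqref{eq:voc} and Proposition~\ref{prop} imply
\begin{equation}\label{eq:Delta}
\Delta_k\le\sum_{j<k}\big(\|D_j\|+T\|\widehat D_j\|\big)\le C\Big(\frac{M(s+1)^{1/2-\alpha}}{\sqrt r}+\varepsilon+\lambda^\nu+\lambda\sum_{j<k}\Delta_j\Big).
\end{equation}
As $s+1\ge r/(8000(\nu+1)|\log\lambda|)$, the discrete Gronwall inequality gives
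\[
\Delta_K\le C\big(\varepsilon+\lambda^\nu+M|\log\lambda|^{\alpha-1/2}r^{-\alpha}\big).
\]
The first inequality in \eqref{eq:Delta} also gives $\Delta_K\le C(\vartheta+\widehat\vartheta)/\lambda$. Hence $\Delta_K\le C(\varepsilon+\lambda^\nu+\mathcal E)$.

Solving \eqref{eq:full} as in \eqref{eq:voc}, we find $W^\full_k=Z^0_k-\lambda\sum_{j<k}\kappa_{k-j}\nabla\cL_j(W^\full_j)$. By the first claim of Lemma~\ref{lem:corner},
\[
\|W^\full_k-W_k\|\le\Delta_K+T\lambda\sum_{j<k}\big(\sqrt2\,\varepsilon+L\|W^\full_j-W_j\|\big).
\]
A second application of Gronwall's inequality proves (b).

For (a), assumption (A1) makes $\dot W$ and $\dot\cV$ Lipschitz on $[0,T]$. So $(W(t_k),\cV(t_k))$ satisfies \eqref{eq:full} with defects $O(\lambda^2)$. The same solution formula and Gronwall's inequality give $\|W(t_k)-W^\full_k\|\le C\lambda$. Now apply (b) with $\nu=1$.
\end{proof}

If $W_0$ and $\cV_0$ have rank at most $r_0$, H\"older's inequality gives $\|W_0\|_p+\|\cV_0\|_p\le2Br_0^\alpha$. This yields \eqref{eq:new}. The last theorem shows that the exponent is limited by the flow itself.

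\begin{theorem}[Sharpness]\label{th:lower}
Let $T>0$, $\gamma\ge0$ and $\alpha>5/2$. There are $c,C>0$, depending only on $\alpha,\gamma,T$, with the following property. For all integers $r\ge r_0\ge2$, there exist $n\ge2r$, a smooth bounded loss $\cL$ on $\R^{n\times n}$, and $W_0\in\cM_{r_0}$ with $\|W_0\|\le2$ such that
\begin{itemize}
\item[(i)] $\nabla\cL$ is bounded by $C$ and $C$-Lipschitz, and $P(Z)\nabla\cL(Z)=\nabla\cL(Z)$ for every matrix $Z$;
\item[(ii)] the solution of \eqref{eq:flow} with $\cV_0=0$ satisfies $\|W(T)-Z\|\ge c\,(r_0/r)^\alpha$ whenever $\rank Z\le r$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix an integer $J\ge1$ with $5/2+1/J\le\alpha$. Put $T_0=T/(2J+1)$ and $h=T_0/N$, where the integer $N$ exceeds a sufficiently large constant. All constants depend only on $J,\gamma,T$. Write $\cD=\partial_t^2+\gamma\partial_t$. We first construct symmetric matrices $A(t)$ and $Y(t)$ with
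\begin{equation}\label{eq:linear}
\cD Y=AY+YA,
\end{equation}
and then remove the explicit dependence on time.

\emph{Step 1: creating one singular value.} Fix $\phi\in C_c^\infty(0,1)$ with $\int(\phi')^2=1$, and an interval $I=[t_*,t_*+h]\subset[0,T]$. Let $s(t)$ solve $\cD s=0$ for $t\ge t_*$, with $s_*=s(t_*)\ne0$ and $|\dot s(t_*)|\le2|s_*|/T_0$. For
\[
Y=\begin{pmatrix}s&y\\ y&z\end{pmatrix},\qquad A=\begin{pmatrix}-by/s&b\\ b&0\end{pmatrix},
\]
equation \eqref{eq:linear} reduces to $\cD y=b(s+z-y^2/s)$ and $\cD z=2by$. In the variable $\theta=(t-t_*)/h$, put $s=s_*\hat s(\theta)$, $y=s_*h^2\phi(\theta)$ and $z=s_*h^4\zeta(\theta)$. The two equations become
\[
b=\frac{\phi''+\gamma h\phi'}{\hat s+h^4(\zeta-\phi^2/\hat s)},\qquad \zeta''+\gamma h\zeta'=2b\phi ,
\]
and we impose $\zeta(0)=\zeta'(0)=0$.

Here $\hat s=1+O(h)$ in $C^2[0,1]$. As long as the denominator is at least $1/2$, the functions $b,\zeta,\zeta',\zeta''$ are bounded, so the denominator is $1+O(h)$. For small $h$, the solution therefore exists on $[0,1]$, and $b=\phi''+O(h)$ in $C^2[0,1]$. Integration by parts gives $\zeta'(1)=-2+O(h)$.

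Both $A$ and $y$ vanish near the ends of $I$. We extend them by zero, and we extend $z$ by zero before $I$ and by $\cD z=0$ after $I$. Then
\begin{equation}\label{eq:A}
\|A^{(i)}(t)\|_\infty\le Ch^{-i}\qquad(i=0,1,2).
\end{equation}
At the right end of $I$, we have $z=O(h^4)s_*$ and $\dot z=(-2+O(h))h^3s_*$. Hence $|z|,|\dot z|\le Ch^3|s_*|$ on $[0,T]$. Using $\int_0^ue^{-\gamma v}dv\ge ue^{-\gamma u}$, we also obtain
\begin{equation}\label{eq:child}
|z(t)|\ge ch^3|s_*|,\qquad |\dot z(t)|\le2|z(t)|/T_0\qquad\text{for }t_*+h+T_0\le t\le T .
\end{equation}
So after a waiting time $T_0$, the new entry $z$ can take the role of $s$. The entry $s$ itself is unaffected by the construction.

\emph{Step 2: iterating along a tree.} Index the coordinates by the vertices of the complete $N$-ary tree of depth $J$. Let $\dot Y(0)=0$, and let $Y(0)$ have a single nonzero entry, equal to one, on the diagonal at the root. Divide $[0,T]$ into slots $1,\dots,2J+1$ of length $T_0$. In the odd slots, set $A=0$. Divide slot $2j$ into $N$ intervals of length $h$. In the $i$-th interval, apply Step~1 to every pair consisting of a vertex of depth $j-1$ and its $i$-th child, and set all other entries of $A$ to zero.

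The hypothesis of Step~1 holds at the root, whose entry is constant, and at the other vertices by \eqref{eq:child}. The active pairs are disjoint, so $A$ and $Y$ are block diagonal at each time. Thus \eqref{eq:linear} and \eqref{eq:A} hold on $[0,T]$.

The $N^j$ diagonal entries at depth $j$ and their derivatives are $O(h^{3j})$. At any time in slot $2j$, at most $2N^{j-1}$ off-diagonal entries are active, and they and their derivatives are $O(h^{3j-2})$. Hence $\|Y\|,\|\dot Y\|\le2$ for large $N$. The matrix $Y(T)$ is diagonal, and by \eqref{eq:child} its $N^J$ entries at the leaves have modulus at least $ch^{3J}$.

Let $d=r_0-1$, and replace $(A,Y)$ by $(A\otimes I_d,\ Y\otimes I_d/\sqrt d)$. This preserves \eqref{eq:linear}, \eqref{eq:A} and the bounds on $\|Y\|$ and $\|\dot Y\|$. Now $Y(0)$ has rank $d$, and $Y(T)$ has $dN^J$ singular values that are at least $ch^{3J}/\sqrt d$.

\emph{Step 3: a single loss.} Add a coordinate $e_0$, which will act as a clock, and extend $A$ and $Y$ by a zero row and column. Let $\cD\xi=1$ with $\xi(0)=1$ and $\dot\xi(0)=0$. Then $\xi$ is strictly increasing, and $\dot\xi\ge c$ on $[T_0,T]$. Define
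\[
\widetilde A(\xi(t))=A(t),\qquad g(\xi(t))=h^2\big\langle\widetilde A'(\xi(t))Y(t),Y(t)\big\rangle ,
\]
and set both functions to zero outside $[1,\xi(T)]$. They are smooth, because $A$ vanishes in the first and last slots. The function $\widetilde A$ satisfies \eqref{eq:A}, and $|g|,|g'|\le C$.

Fix $\ell_0\in C_c^\infty(1/2,\infty)$ with $\ell_0=1$ on $[1,\xi(T)]$. Fix a smooth $\chi$ with $\chi=1$ on $[0,5]$ and $\chi=0$ on $[6,\infty)$. Put
\[
\ell(q)=\int_0^q(\ell_0-g),\qquad f(q,Z)=\tfrac12\,\chi\big(\|Z\|^2/h^2\big)\,\langle\widetilde A(q)Z,Z\rangle .
\]
With $\Pi=I-e_0e_0^\top$, we define
\[
\cL(W)=-\ell(q)-f(q,\Pi W)-f(q,\Pi W^\top),\qquad q=|W^\top e_0| .
\]

By \eqref{eq:A}, we have $f(q,Z)=h^2\hat f(q/h,Z/h)$, where $\hat f$ and its first two derivatives are bounded independently of $h$ and the dimension. The same bounds therefore hold for $f$, and they also hold for $\ell$. The loss vanishes for $q\le1/2$, and the first two derivatives of $W\mapsto q$ are bounded where $q\ge1/2$. Hence $\cL$ is smooth, and $\cL$, its gradient and its Hessian are bounded by $C$.

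The gradient $\nabla\cL(W)$ is a linear combination of $e_0e_0^\top W$, $\Pi W$, $\widetilde A(q)W$, $W\Pi$ and $W\widetilde A(q)$. Each of these matrices is tangent at $W$. This proves (i).

Let $W(t)=\xi(t)e_0e_0^\top+hY(t)$. Along this curve, $q=\xi$, $\nabla q=e_0e_0^\top$, and the cutoff is locally equal to one. Consequently,
\[
-\nabla\cL(W)=\big(\ell'(\xi)+g(\xi)\big)e_0e_0^\top+h(AY+YA)=\cD W .
\]
So $W(t)$ solves \eqref{eq:flow} with $\cV_0=0$, $\rank W_0=r_0$ and $\|W_0\|\le2$.

Finally, choose the smallest admissible $N$ with $dN^J\ge2r$. Then $n\ge2r$ and $N\le C(r/r_0)^{1/J}$. By the Eckart--Young theorem, every $Z$ of rank at most $r$ satisfies
\[
\|W(T)-Z\|\ge\frac{ch^{3J+1}}{\sqrt d}\Big(\frac{dN^J}{2}\Big)^{1/2}\ge c'N^{-5J/2-1}\ge c''\Big(\frac{r_0}{r}\Big)^{5/2+1/J}.
\]
This proves (ii).
\end{proof}

These losses satisfy (A1) with fixed constants, and they satisfy (A2) with $\varepsilon=0$ for every $\rho$. Suppose that some method of rank $r$ obeyed \eqref{eq:new} with an exponent $\alpha'>5/2$. With $r_0=2$ and $\lambda=T/\lceil r^{\alpha'}\rceil$, its error at time $T$ would be $O(r^{-\alpha'}(\log r)^{\alpha'})$. As $r\to\infty$, this contradicts Theorem~\ref{th:lower} for any $\alpha\in(5/2,\alpha')$. The same argument shows that $2/5$ cannot be replaced by a smaller number in \eqref{eq:rank}.

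\end{document}
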